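\documentclass[12pt]{article}
\usepackage{amsthm,amssymb,amsmath,cite}
\usepackage{algorithmic, algorithm}
\usepackage[margin = 1in]{geometry}

\newcommand{\Oh}{{\mathcal O}}
\newcommand{\ip}[2]{\left\langle #1 , #2 \right\rangle}
\newcommand{\R}{{\mathbb R}}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{Matching the proximal point with first-order methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let $f$ be convex with $L$-Lipschitz gradient, let $p$ minimize $f+\frac{\mu}{2}\|\cdot-x_0\|^2$, and let $\kappa=L/\mu\ge 1$. Pe\~na's convex conjugate bound shows that $\Oh(\sqrt{\kappa})$ gradient evaluations yield an objective value of at most $f(p)+\frac{\mu}{2}\|p-x_0\|^2$. This paper determines the cost of removing the quadratic term. In high dimension, $\frac12\sqrt{\kappa}\ln\kappa+\Oh(\sqrt{\kappa})$ evaluations are necessary and sufficient to reach $f(p)$, although $2\sqrt{\kappa}$ suffice when $f$ is quadratic. For Lipschitz convex functions, the dimension-free minimax excess over $f(p)$ is found exactly for every number of queries. Both lower bounds hold for randomized methods and come from a single construction.
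\end{abstract}

\section{Introduction}
\label{sec.intro}

A run of a first-order method can be compared with one long proximal step. For a convex function $f:\R^n\to\R$, a point $x_0\in\R^n$, and $\mu>0$, the proximal point is
\[
p=p_\mu:=\argmin_{x\in\R^n}\left\{f(x)+\frac{\mu}{2}\|x-x_0\|^2\right\}.
\]
Pe\~na~\cite{Pena17} derives the convergence rates of the subgradient, gradient, and accelerated gradient methods from one upper bound, which is stated in terms of the convex conjugate $f^*$ and a dual vector $z$. By Fenchel duality, the largest value of that bound is the Moreau envelope
\begin{equation}\label{eq.envelope}
\max_{z\in\R^n}\left\{-f^*(z)+\ip{z}{x_0}-\frac{\|z\|^2}{2\mu}\right\}=f(p)+\frac{\mu}{2}\|p-x_0\|^2 .
\end{equation}
If $\nabla f$ is $L$-Lipschitz, the objective value after $k$ iterations is at most~\eqref{eq.envelope}, with $\mu=L/k$ for the gradient method and $\mu=4L/(k+1)^2$ for the accelerated method. If $f$ is $G$-Lipschitz, the subgradient method comes within $G^2/(2\mu(k+1))$ of~\eqref{eq.envelope}.

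It is natural to ask whether the quadratic term in~\eqref{eq.envelope} can be removed. A few explicit steps would then decrease $f$ as much as the proximal step does, on every instance. This would also give the unified proof of the $o(1/k)$ and $o(1/k^2)$ rates sought in~\cite[Section 4.2]{Pena17}, because $f(p_\mu)-\min f=o(\mu)$ as $\mu\to0$ whenever $f$ has a minimizer. The close relation between early stopping and ridge regression for least squares~\cite{AliKT19} suggests that the answer may be yes.

This paper shows that the answer depends on the class of objective functions. For convex quadratics the term can be removed with the same $\mu=4L/(k+1)^2$, by a different method. For smooth convex functions of unrestricted dimension it cannot. The smallest parameter that any method can handle with $k$ queries is
\[
\mu=(1+o(1))\,\frac{L\ln^2k}{k^2}.
\]
Thus smooth convex functions are harder than quadratics by an unbounded factor, whereas for ordinary minimization the two classes have the same complexity up to constants~\cite{NemiY83,Nest04}. For Lipschitz convex functions of unrestricted dimension, the smallest excess over $f(p)$ that can be guaranteed has a closed form, asymptotic to $2G^2/(\mu k)$. Both lower bounds follow from Lemma~\ref{lemma.lower} in Section~\ref{sec.main}.

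Conjugate bounds have been extended to proximal gradient methods~\cite{GutmP19}, and dual certificates are known to be implicit in general first-order guarantees~\cite{GrimW26}. The exact complexity of approaching $\min f$ is known for smooth functions~\cite{Dror17,KimF16} and for Lipschitz functions~\cite{DrorT16}. The closest earlier work is that of Drori and Taylor~\cite{DrorT22,TaylD23}, who found the exact complexity of locating the minimizer of a smooth strongly convex function, and hence of locating $p$. Their method is the first phase of the smooth upper bound below. However, hardness of locating $p$ does not imply hardness of reaching $f(p)$. Quadratics show the difference: a Chebyshev iteration reaches $f(p)$ without approximating $p$ accurately.

\medskip

The proofs use the following standard facts~\cite{BausC17,Nest04}. Suppose $f$ is convex and $\nabla f$ is $1$-Lipschitz. Write $y^+:=y-\nabla f(y)$ and $\varphi(y):=f(y)-\frac12\|\nabla f(y)\|^2$. The descent and cocoercivity inequalities state that for all $x,y\in\R^n$
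\begin{equation}\label{eq.smooth}
f(y^+)\le\varphi(y)\qquad\text{and}\qquad \varphi(x)\ge\varphi(y)+\ip{\nabla f(y)}{x^+-y^+}.
\end{equation}
Next let $h:\R^n\to\R$ be convex, let $\lambda\in\{0,1\}$, and define the convex function $f$ by $f^*=h^*+\frac{\lambda}{2}\|\cdot\|^2$. If $\lambda=0$ then $f=h$. If $\lambda=1$ then $f$ is the Moreau envelope of $h$ and $\nabla f$ is $1$-Lipschitz. In both cases
\begin{equation}\label{eq.moreau}
g\in\partial f(y)\iff g\in\partial h(y-\lambda g),\quad\text{and then}\quad f(y)=h(y-\lambda g)+\frac{\lambda}{2}\|g\|^2 .
\end{equation}

\section{First-order methods versus the proximal point}
\label{sec.main}

Let $k\ge1$. A {\em $k$-query method} on $\R^n$ knows $x_0$, $\mu$, and the constant $L$ or $G$. It chooses points $y_1,\dots,y_k$ one at a time, receives the value and a subgradient of the convex function $f:\R^n\to\R$ at each, and returns a point $\hat x$. Its choices may be arbitrary measurable functions of the previous answers and a random seed. The upper bounds below hold for any choice of subgradients. The lower bounds use the subgradient of least norm.

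A translation gives $x_0=0$. Replacing $(f,\mu)$ by $(f/L,\mu/L)$ gives $L=1$ in the smooth case, and replacing $(f,\mu)$ by $(\frac{\mu}{G^2}f(\frac{G}{\mu}\,\cdot),1)$ gives $G=\mu=1$ in the Lipschitz case. The algorithms and proofs use these normalizations.

The following results of~\cite{Pena17} are needed. If $f$ is $G$-Lipschitz, the subgradient method $x_{i+1}=x_i-tg_i$ with $g_i\in\partial f(x_i)$ satisfies, for all $x$ and $m\ge0$,
\begin{equation}\label{eq.subgrad}
\frac{1}{m+1}\sum_{i=0}^m f(x_i)\le f(x)+\frac{\|x-x_0\|^2}{2t(m+1)}+\frac{tG^2}{2}.
\end{equation}
Suppose instead that $\nabla f$ is $L$-Lipschitz. The gradient and accelerated gradient methods both take $y_0=x_0$ and $x_{i+1}=y_i-\frac1L\nabla f(y_i)$. The first uses $y_i=x_i$. The second uses $y_i=x_i+\theta_i(\theta_{i-1}^{-1}-1)(x_i-x_{i-1})$, where $\theta_0=1$ and $\theta_i>0$ solves $\theta_i^2=\theta_{i-1}^2(1-\theta_i)$. For all $x$ and $m\ge1$ they satisfy
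\begin{equation}\label{eq.grad}
f(x_m)\le f(x)+\frac{\mu_m}{2}\|x-x_0\|^2,
\end{equation}
with $\mu_m=L/m$ and $\mu_m=L\theta_{m-1}^2$ respectively. By induction $\frac1m\le\theta_{m-1}\le\frac{2}{m+1}$.

Algorithm~\ref{algo.smooth} and Algorithm~\ref{algo.Lip} each have two phases. The first spends $j$ queries to get near $p$. The second restarts a classical method from there.

\begin{algorithm}[ht]
\caption{Smooth case, normalized to $x_0=0$ and $L=1$}\label{algo.smooth}
\begin{algorithmic}[1]
\STATE $s:=\sqrt{\mu/(1+\mu)}$, \ $m:=\min\{k,\lfloor 1/s\rfloor\}$, \ $j:=k-m$, \ $v_0:=0$, \ $\rho_1:=0$
\FOR{$i=1,\dots,j$}
\STATE $y_i:=\rho_i^2x_{i-1}+2\rho_iv_{i-1}$ and $g_i:=\nabla f(y_i)$
\STATE $x_i:=y_i-g_i$ and $v_i:=\rho_iv_{i-1}-g_i$
\STATE $\beta_i:=(1+s^2-\rho_i^2)/2$, and let $\rho_{i+1}\in(0,1)$ solve $\rho_{i+1}^2+2\beta_i\rho_{i+1}=1-s^2$
\ENDFOR
\STATE $u:=v_j/\beta_j$, or $u:=0$ if $j=0$
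\STATE take $m$ accelerated gradient steps from $u$ and return the last iterate
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Lipschitz case, normalized to $x_0=0$ and $G=\mu=1$}\label{algo.Lip}
\begin{algorithmic}[1]
\STATE let $j\in\{1,\dots,k\}$ maximize $(1+\sqrt j)\sqrt{k+1-j}$, and set $m:=k-j$, \ $v_0:=0$
\FOR{$i=1,\dots,j$}
\STATE $y_i:=v_{i-1}/(i+\sqrt j)$
\STATE obtain $g_i\in\partial f(y_i)$ and set $v_i:=v_{i-1}-g_i$
\ENDFOR
\STATE $u:=v_j/(j+\sqrt j)$ and $t:=1/((1+\sqrt j)\sqrt{m+1})$
\STATE take $m$ subgradient steps of size $t$ from $u$ and return the average of the $m+1$ points
\end{algorithmic}
\end{algorithm}

Theorem~\ref{thm.smooth} and Theorem~\ref{thm.Lip} are the main results. Theorem~\ref{thm.quad} gives the separation from quadratics, and Theorem~\ref{thm.classical} shows that the classical methods are far from optimal for this task. Write $\kappa:=L/\mu$.

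\begin{theorem}\label{thm.smooth}
Suppose $\kappa\ge1$. Let $s:=(1+\kappa)^{-1/2}$ and $\varepsilon_k:=L\max\{s,\frac{1}{k+1}\}^2(1-s)^{2k}$.
\begin{itemize}
\item[(a)] If $\nabla f$ is $L$-Lipschitz, then the output of Algorithm~\ref{algo.smooth} satisfies
\[
f(\hat x)-f(p)\le\left(512\,\varepsilon_k-\frac{\mu^2}{2L}\right)\|p-x_0\|^2 .
\]
\item[(b)] Let $\delta\in(0,1)$ and let $n$ be large enough in terms of $k,\kappa,\delta$. For every $k$-query method on $\R^n$ there is a convex $f$ with $L$-Lipschitz gradient and $p\ne x_0$ such that, with probability at least $1-\delta$,
\[
f(\hat x)-f(p)\ge\left(\frac{\varepsilon_k}{16}-\frac{\mu^2}{2L}\right)\|p-x_0\|^2 .
\]
\end{itemize}
In particular, let $\alpha\in[0,1]$. The least number of queries that guarantees $f(\hat x)\le f(p)+\frac{\alpha\mu}{2}\|p-x_0\|^2$ in all dimensions, either surely or with any fixed positive probability, is
\begin{equation}\label{eq.count}
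\frac{\sqrt\kappa}{2}\,\ln\frac{1}{\alpha+1/\kappa}+\Oh(\sqrt\kappa),
\end{equation}
where the implied constant is absolute.
\end{theorem}

The case $\alpha=1$ of~\eqref{eq.count} corresponds to the bound of~\cite{Pena17}. The case $\alpha=0$ gives $\frac12\sqrt\kappa\ln\kappa+\Oh(\sqrt\kappa)$, and solving for $\mu$ gives the formula in Section~\ref{sec.intro}.

\begin{theorem}\label{thm.Lip}
Let
\[
\eta_k:=\frac{G^2}{\mu}\min_{j\in\{1,\dots,k\}}\frac{1}{(1+\sqrt j)\sqrt{k+1-j}}=(2+o(1))\frac{G^2}{\mu k}.
\]
\begin{itemize}
\item[(a)] If $f$ is $G$-Lipschitz, then the output of Algorithm~\ref{algo.Lip} satisfies $f(\hat x)-f(p)\le\eta_k$.
\item[(b)] Let $\delta\in(0,1)$ and let $n$ be large enough in terms of $k,\delta$. For every $k$-query method on $\R^n$ there is a convex $G$-Lipschitz $f$ such that $f(\hat x)-f(p)\ge(1-\delta)\eta_k$ with probability at least $1-\delta$.
\end{itemize}
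\end{theorem}

\begin{theorem}\label{thm.quad}
If $\mu\ge4L/(k+1)^2$, then some deterministic $k$-query method satisfies $f(\hat x)\le f(p)$ for every convex quadratic $f$ with $L$-Lipschitz gradient.
\end{theorem}

\begin{theorem}\label{thm.classical}
Suppose $\kappa\ge4$. If $\nabla f$ is $L$-Lipschitz, then $f(x_k)\le f(p)$ holds for the gradient method when $k\ge4\kappa^2$ and for the accelerated gradient method when $k\ge4\kappa$. There is a convex function on $\R^2$ with $L$-Lipschitz gradient for which this inequality fails whenever $1\le k\le\kappa^2/16$ and $1\le k\le\kappa/4$ respectively.
\end{theorem}

The following lemma reduces both lower bounds to the choice of three finite sequences.

\begin{lemma}\label{lemma.lower}
Let $x_0=0$, $N:=k+1$, $\lambda\in\{0,1\}$, and $\nu\ge\mu/(1+\lambda\mu)$. Suppose $w,a,b\in\R^N$ have positive entries, $a_i\le b_i$ for all $i$, $a_N=\nu w_N$, and for $i=1,\dots,N-1$
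\begin{equation}\label{eq.chain}
(a_i-\nu w_i)(w_i-\lambda b_i)>a_{i+1}w_{i+1},\qquad b_i(w_i-\lambda b_i)>b_{i+1}w_{i+1}.
\end{equation}
Let $\delta\in(0,1)$ and
\[
M>M_0:=\max_i\,\max\Big\{b_i,\Big(a_i^2+\nu^2\sum_{l<i}w_l^2\Big)^{1/2}\Big\}.
\]
Then for all large enough $n$ and every $k$-query method on $\R^n$ there is a convex $M$-Lipschitz function $f$, with $1$-Lipschitz gradient if $\lambda=1$, such that
\[
\|p\|=\frac{\|w\|}{1+\lambda\mu},\qquad f(p)=\frac{\lambda\mu^2}{2}\|p\|^2,
\]
and $f(\hat x)\ge b_Nw_N-\frac{\lambda}{2}b_N^2-\delta$ with probability at least $1-\delta$.
\end{lemma}

The function in Lemma~\ref{lemma.lower} is built from two families of affine functions. The family with coefficients $a_i$ ensures that the proximal point nearly minimizes $f$. The family with coefficients $b_i$ keeps $f$ large at every point that misses the last of $N$ hidden directions, so that overshooting along the known directions does not help. Condition~\eqref{eq.chain} ensures that a query reveals at most one new direction, even where both families are active.

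The upper bounds rest on the next lemma. Part (a) is a form of the guarantee of Taylor and Drori~\cite{TaylD23} and is not new. A proof is included because~\eqref{eq.count} requires an absolute constant in front of the exponential. The shrinkage in part (b) is that of the Hodges--Lehmann minimax estimator of a bounded mean~\cite{HodgL50}.

\begin{lemma}\label{lemma.upper}
\begin{itemize}
\item[(a)] If $\nabla f$ is $1$-Lipschitz, then $\|u-p^+\|\le2(1-s)^j\|p^+\|$ in Algorithm~\ref{algo.smooth}.
\item[(b)] If $f$ is $1$-Lipschitz, then $\|u-p\|\le1/(1+\sqrt j)$ in Algorithm~\ref{algo.Lip}.
\end{itemize}
\end{lemma}

\medskip

\noindent
{\bf Proof of Theorem~\ref{thm.smooth}.}
(a) Since $\nabla f(p)=-\mu p$ and $\mu\le1$, the point $p^+=(1+\mu)p$ satisfies $\|p^+\|\le2\|p\|$. By~\eqref{eq.smooth}, $f(p^+)\le f(p)-\frac{\mu^2}{2}\|p\|^2$. Apply~\eqref{eq.grad} with initial point $u$ and $x=p^+$, and then Lemma~\ref{lemma.upper}(a), to get
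\[
f(\hat x)\le f(p^+)+\frac{2\|u-p^+\|^2}{(m+1)^2}\le f(p)-\frac{\mu^2}{2}\|p\|^2+\frac{32(1-s)^{2k-2m}}{(m+1)^2}\|p\|^2 .
\]
The choice of $m$ gives $\frac1{m+1}\le\max\{s,\frac1{k+1}\}$. It also gives $(1-s)^{-m}\le4$, because $s\le1/\sqrt2$ when $m=1$ and $s\le1/m$ when $m\ge2$. Part (a) follows.

(b) Let $\sigma:=\max\{s,\frac1{k+1}\}<1$ and $0<q<1-\sigma$. Apply Lemma~\ref{lemma.lower} with $\lambda=1$, $\nu=\sigma^2$, and
\begin{equation}\label{eq.geometric}
w_i=q^{i-1},\qquad b_i=\sigma w_i,\qquad a_i=\sigma w_i\ \ (i<N),\qquad a_N=\sigma^2w_N .
\end{equation}
The left-hand sides in~\eqref{eq.chain} are $\sigma(1-\sigma)^2w_i^2$ and $\sigma(1-\sigma)w_i^2$, and the right-hand sides are at most $\sigma q^2w_i^2$. So~\eqref{eq.chain} holds. Moreover,
\[
\|p\|^2\le\|w\|^2\le\frac{1}{1-q^2}\le\frac1\sigma,\qquad b_Nw_N-\frac{b_N^2}{2}=\frac{\sigma(2-\sigma)}{2}q^{2k}.
\]
Take $q$ close to $1-\sigma$ and take the tolerance in the lemma small. Since $2-\sigma>1$, with probability at least $1-\delta$
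\[
f(\hat x)\ge\frac{\sigma}{2}(1-\sigma)^{2k}\ge\frac{\sigma^2}{2}(1-\sigma)^{2k}\|p\|^2\ge\frac{\varepsilon_k}{16}\|p\|^2 .
\]
The last step is clear if $\sigma=s$, and otherwise follows from $(1-\frac1{k+1})^{2k}\ge e^{-2}>\frac18$. Subtracting $f(p)=\frac{\mu^2}{2}\|p\|^2$ proves (b).

For~\eqref{eq.count}, put $\zeta:=\alpha+1/\kappa\in[1/\kappa,2]$ and note that $\mu/2\le Ls^2\le\mu$. By (b), the condition $(1-s)^{2k}\le16\zeta$ is necessary. By (a), the conditions $(1-s)^{2k}\le\zeta/1024$ and $k\ge1/s$ are together sufficient. Both thresholds have the form~\eqref{eq.count}, since $1/s-1\le-1/\ln(1-s)\le1/s$ and $1/s=\sqrt\kappa+\Oh(1)$.
\qed

\medskip

\noindent
{\bf Proof of Theorem~\ref{thm.Lip}.}
(a) Apply~\eqref{eq.subgrad} with initial point $u$ and $x=p$. Convexity and Lemma~\ref{lemma.upper}(b) give
\[
f(\hat x)-f(p)\le\frac{1}{2t(m+1)(1+\sqrt j)^2}+\frac t2=t=\eta_k .
\]

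(b) The intervals $[2j+\sqrt j-1,\,2j+\sqrt j+1]$, $j=1,2,\dots$, cover all integers from $2$ on, because no integer lies strictly between $\sqrt j$ and $\sqrt{j+1}$. Choose $j$ whose interval contains $N=k+1$, and put $r:=\sqrt j$ and $\ell:=N-j$. Then
\begin{equation}\label{eq.split}
r+j-1\le\ell\le r+j+1 .
\end{equation}
In particular $\ell\ge1$, so $j\le k$. Let $c:=r/(1+r)$ and define $w_i>0$ by
\[
w_i^2:=\frac{c}{(r+i-1)(r+i)}\quad(i\le j),\qquad w_i^2:=\frac{c}{(r+j)\ell}\quad(j<i\le N).
\]
The sequence $w$ is nonincreasing by the first inequality in~\eqref{eq.split}, and
\[
w_N=\frac{1}{(1+\sqrt j)\sqrt{k+1-j}} .
\]
Take $\lambda=0$, $\nu=\mu=1$, $b_i:=1$, and $a_i:=d_i/w_i$, where $d_i:=\sum_{l\ge i}w_l^2$. Then $a_N=w_N$, and~\eqref{eq.chain} holds with $\ge$ in place of $>$, since $(a_i-w_i)w_i=d_{i+1}=a_{i+1}w_{i+1}$.

Telescoping gives $d_i=c/(r+i-1)$ for $i\le j+1$. In particular $d_1=1-c$, and so
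\[
a_i^2+\sum_{l<i}w_l^2=1-c+d_i\left(\frac{d_i}{w_i^2}-1\right).
\]
For $i\le j$ the last term equals $c$. For $i>j$ it is at most $\frac{c}{r+j}(\ell-1)\le c$, by the second inequality in~\eqref{eq.split}. Hence $a_i\le1=b_i$ and $M_0=1$.

Now add $\epsilon(N-i)/w_i$ to both $a_i$ and $b_i$, where $\epsilon>0$. This makes the inequalities in~\eqref{eq.chain} strict and leaves $a_N,b_N$ unchanged, while $M_0\to1$ as $\epsilon\to0$. Lemma~\ref{lemma.lower} therefore applies with $M$ arbitrarily close to $1$ and any tolerance $\delta'$. For $G=M$ and $\mu=1$ it gives, with probability at least $1-\delta'$,
\[
f(\hat x)-f(p)\ge w_N-\delta'=\frac{G^2}{\mu}\cdot\frac{w_N-\delta'}{M^2}.
\]
This is at least $(1-\delta)\eta_k$ when $M$ is close to $1$ and $\delta'\le\delta$ is small. Rescaling gives (b) for all $G$ and $\mu$.
\qed

\medskip

\noindent
{\bf Proof of Theorem~\ref{thm.quad}.}
Let $\vartheta:=\frac{\pi}{2(k+1)}\le\frac\pi4$, let $T_{k+1}$ be the Chebyshev polynomial of degree $k+1$, and put
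\[
Q(\xi):=-T_{k+1}\big(\cos2\vartheta-(1+\cos2\vartheta)\xi\big),\qquad
\bar\mu:=\frac{\cos\vartheta-\cos2\vartheta}{1+\cos2\vartheta}.
\]
Then $0<\bar\mu\le\frac32\vartheta^2\le4/(k+1)^2\le\mu$. Also $Q(0)=1$, $Q(-\bar\mu)=0$, and $|Q|\le1$ on $[0,1]$. Hence $\bar\mu Q(\xi)/(\xi+\bar\mu)=1-\xi S(\xi)$ for a polynomial $S$ of degree $k-1$, and
\begin{equation}\label{eq.residual}
|1-\xi S(\xi)|\le\frac{\bar\mu}{\xi+\bar\mu}\le\frac{\mu}{\xi+\mu}=1-\frac{\xi}{\xi+\mu}\qquad(0\le\xi\le1).
\end{equation}
Write $f(x)=f(0)+\frac12\ip{Hx}{x}-\ip{v}{x}$, where $0\preceq H\preceq I$. The point $\hat x:=S(H)v$ can be computed with $k$ gradients, and $p=(H+\mu I)^{-1}v$. After diagonalizing $H$, it suffices to show for $\xi\in[0,1]$ that $\frac{\xi}{2}y^2-y$ is no larger at $y=S(\xi)$ than at $y=1/(\xi+\mu)$. For $\xi>0$ this follows from~\eqref{eq.residual} and the identity $\frac\xi2y^2-y=((1-\xi y)^2-1)/(2\xi)$. For $\xi=0$ it follows by continuity.
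\qed

\medskip

\noindent
{\bf Proof of Theorem~\ref{thm.classical}.}
In the first statement $\mu_k\le\mu^2/4$ for both methods. So~\eqref{eq.grad} with $x=p^+$ gives $f(x_k)\le f(p)-\frac{\mu^2}{2}\|p\|^2+2\mu_k\|p\|^2\le f(p)$.

The example deflects the first step away from the nearest minimizer, in the spirit of the planar examples of~\cite{DaubFKL20}. It is convenient here to take $x_0=(1,0)$. Let
\[
\Gamma:=\{z\in\R^2:\ z_1+z_2\le\mu,\ z_2\le2\mu^2\},\qquad f(x):=\max_{z\in\Gamma}\left\{\ip zx-\tfrac12\|z\|^2\right\}.
\]
Then $\nabla f$ is the projection onto $\Gamma$, which is $1$-Lipschitz. The point $p=\frac{\mu}{1+\mu}x_0$ lies in $\Gamma$, so $\nabla f(p)=p=\mu(x_0-p)$. Thus it is the proximal point, and $f(p)=\frac12\|p\|^2<\mu^2/2$. Also $\nabla f(x_0)=(\frac{1+\mu}{2},-\frac{1-\mu}{2})$, so $x_1=\frac{1-\mu}{2}(1,1)$.

For both methods, $x_k$ is a convex combination of the points $u_1,\dots,u_k$ given by $u_1=x_1$ and $u_{i+1}=u_i-(\mu_{i+1}^{-1}-\mu_i^{-1})\nabla f(y_i)$. Indeed, $x_i=u_i$ for the gradient method and $x_{i+1}=(1-\theta_i)x_i+\theta_iu_{i+1}$ for the accelerated method~\cite[Section 3]{Pena17}. Every gradient has second coordinate at most $2\mu^2$. In the stated ranges $\mu_k\ge16\mu^2$ and $\mu\le\frac14$. Hence the second coordinate of $x_k$ is at least
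\[
\frac{1-\mu}{2}-2\mu^2\left(\frac1{\mu_k}-1\right)\ge\frac14+2\mu^2 .
\]
Taking $z=(0,2\mu^2)\in\Gamma$ in the definition of $f$ gives $f(x_k)\ge\mu^2/2>f(p)$.
\qed

\section{Proofs of Lemma~\ref{lemma.lower} and Lemma~\ref{lemma.upper}}
\label{sec.proof}

The proof of Lemma~\ref{lemma.lower} combines the two families of affine functions with several known devices. These are maxima of affine functions that reveal one direction at a time~\cite{NemiY83}, their smoothing by infimal convolution~\cite{Dror17,GuzmN15}, random rotation~\cite{WoodS17}, and a norm term that makes distant queries useless~\cite{DiakG20}.

\medskip

\noindent
{\bf Proof of Lemma~\ref{lemma.lower}.}
Given orthonormal vectors $e_1,\dots,e_N\in\R^n$, let $\bar x:=\sum_iw_ie_i$ and define
\[
\xi_i(x):=w_i-\ip{e_i}{x},\qquad A_i(x):=a_i\xi_i(x)+\nu\sum_{l<i}w_l\xi_l(x),\qquad B_i(x):=b_i\xi_i(x).
\]
For $j=1,\dots,N$ let
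\[
h_j(x):=\max\big\{0,\ M(\|x\|-\|w\|),\ A_1(x),\dots,A_j(x),\ B_1(x),\dots,B_j(x)\big\},
\]
and define $f_j$ by $f_j^*=h_j^*+\frac\lambda2\|\cdot\|^2$. Put $h:=h_N$ and $f:=f_N$. The functions $A_i,B_i$ are $M_0$-Lipschitz, so $h_j$ is $M$-Lipschitz, and by~\eqref{eq.moreau} so is $f_j$. Note that $f_j$ depends only on $e_1,\dots,e_j$.

First, identify the proximal point. Every term in the maximum defining $h$ vanishes at $\bar x$. Since $a_N=\nu w_N$, the set $\partial h(\bar x)$ contains both $0$ and $\nabla A_N=-\nu\bar x$. By convexity it contains $g:=-\mu\bar x/(1+\lambda\mu)$. By~\eqref{eq.moreau}, $g\in\partial f(p)$ for $p:=\bar x+\lambda g=\bar x/(1+\lambda\mu)$. As $g=-\mu p$, this $p$ is the proximal point, and $f(p)=\frac\lambda2\mu^2\|p\|^2$.

Second, show that a query reveals at most one direction. By~\eqref{eq.chain}, $w_i>\lambda b_i$ and $a_i>\nu w_i$ for $i<N$. Choose $0<\tau\le\delta/b_N$ so small that for all $i<N$
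\begin{equation}\label{eq.robust}
\begin{aligned}
(a_i-\nu w_i)(w_i-\lambda b_i-\tau)&>a_{i+1}(w_{i+1}+\tau),\\
b_i(w_i-\lambda b_i-\tau)&>b_{i+1}(w_{i+1}+\tau).
\end{aligned}
\end{equation}
Choose $R>M+\|w\|$ so large that
\begin{equation}\label{eq.far}
M(t-\|w\|)>\max\{M_0(t+\|w\|),\,b_Nw_N\}\qquad\text{for all }t\ge R-M .
\end{equation}
Neither $\tau$ nor $R$ depends on $n$ or on the vectors $e_i$. Call $y\in\R^n$ {\em $j$-uninformed} if $\|y\|\ge R$ or if $|\ip{e_i}{y}|\le\tau$ for all $i\ge j$. The claim is that
\begin{equation}\label{eq.claim}
y\text{ is $j$-uninformed}\quad\Longrightarrow\quad f(y)=f_j(y)\ \text{ and }\ \partial f(y)=\partial f_j(y).
\end{equation}
Take $g\in\partial f_j(y)$ and put $x:=y-\lambda g$, so that $g\in\partial h_j(x)$. It suffices to show that
\begin{equation}\label{eq.inactive}
A_i(x)<h_j(x)\quad\text{and}\quad B_i(x)<h_j(x)\qquad\text{for all }i>j .
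\end{equation}
Indeed, then $h=h_j$ near $x$. If $\lambda=0$ this gives~\eqref{eq.claim} directly. If $\lambda=1$ it gives $g\in\partial h(x)$, and~\eqref{eq.claim} follows from~\eqref{eq.moreau} and the differentiability of $f$ and $f_j$.

Suppose $\|y\|\ge R$. Then $\|x\|\ge R-M$. Since $A_i(x)$ and $B_i(x)$ are at most $M_0\|x-\bar x\|\le M_0(\|x\|+\|w\|)$, inequality~\eqref{eq.far} gives~\eqref{eq.inactive}.

Suppose instead that $|\ip{e_i}{y}|\le\tau$ for all $i\ge j$. The vector $g$ is a convex combination of gradients of the terms of $h_j$ that are active at $x$. The norm term can be active only if $x\ne0$, and then its gradient is $Mx/\|x\|$. Since $a_j\le b_j$, it follows that $g=cx-z$, where $c\ge0$, the vector $z$ lies in the span of $e_1,\dots,e_j$, and $0\le\ip{e_j}{z}\le b_j$. Thus $(1+\lambda c)x=y+\lambda z$, which implies
\[
\ip{e_j}{x}\le\tau+\lambda b_j\qquad\text{and}\qquad|\ip{e_i}{x}|\le\tau\quad(i>j).
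\]
So for $j\le i<N$ both $\xi_i(x)\ge w_i-\lambda b_i-\tau$ and $\xi_{i+1}(x)\le w_{i+1}+\tau$ hold. By~\eqref{eq.robust},
\begin{align*}
A_i(x)-A_{i+1}(x)&=(a_i-\nu w_i)\xi_i(x)-a_{i+1}\xi_{i+1}(x)>0,\\
B_i(x)-B_{i+1}(x)&=b_i\xi_i(x)-b_{i+1}\xi_{i+1}(x)>0 .
\end{align*}
This proves~\eqref{eq.inactive}, and with it~\eqref{eq.claim}.

Third, choose $(e_1,\dots,e_N)$ uniformly at random among orthonormal frames, independently of the seed of the method. Consider the auxiliary run in which the $j$-th query $y_j$ is answered using $f_j$, and let $y_N$ denote the output of this run. For $j\le N$, the point $y_j$ is determined by the seed and $e_1,\dots,e_{j-1}$. Conditionally on these, each $e_i$ with $i\ge j$ is uniform on the unit sphere of a subspace of dimension $n-j+1\ge n-k$. So the conditional mean of $\ip{e_i}{y_j}^2$ is at most $\|y_j\|^2/(n-k)$. Markov's inequality and a union bound give
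\[
\Pr\big[y_j\text{ is not $j$-uninformed for some }j\le N\big]\le\frac{N^2R^2}{\tau^2(n-k)},
\]
which is at most $\delta$ for large $n$. By Fubini's theorem there is a fixed frame for which, with probability at least $1-\delta$ over the seed, every $y_j$ is $j$-uninformed.

On that event, \eqref{eq.claim} and induction on $j$ show that the auxiliary run coincides with the run on $f$. In particular $\hat x=y_N$ is $N$-uninformed. If $\|\hat x\|\ge R$, then~\eqref{eq.moreau} and~\eqref{eq.far} give $f(\hat x)>b_Nw_N$. Otherwise $|\ip{e_N}{\hat x}|\le\tau$. The vector $z:=-b_Ne_N$ belongs to $\partial h(\bar x)$, so $f^*(z)=\ip{z}{\bar x}+\frac\lambda2b_N^2$. Fenchel's inequality then gives
\[
f(\hat x)\ge\ip{z}{\hat x}-f^*(z)\ge b_N(w_N-\tau)-\frac\lambda2b_N^2\ge b_Nw_N-\frac\lambda2b_N^2-\delta .
\]
This completes the proof.
\qed

\medskip

\noindent
{\bf Proof of Lemma~\ref{lemma.upper}.}
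(a) The case $j=0$ is trivial, so assume $j\ge1$. Note that $\nabla f(p)=-s^2p^+$ and $x_i=y_i^+$. For $i\ge1$ put
\[
\tilde g_i:=g_i+s^2p^+,\qquad D_i:=\varphi(y_i)-\varphi(p)+s^2\ip{p^+}{x_i-p^+},
\]
and let $D_0:=0$. Three applications of the second inequality in~\eqref{eq.smooth} give
\[
0\le D_i\le\ip{\tilde g_i}{x_i-p^+}\quad(i\ge1),\qquad D_i-D_{i-1}\le\ip{\tilde g_i}{x_i-x_{i-1}}\quad(i\ge2).
\]
Combine the two upper bounds with weights $1-\rho_i^2$ and $\rho_i^2$, and recall that $\rho_1=0$. For all $i\ge1$ this yields
\begin{equation}\label{eq.combine}
D_i-\rho_i^2D_{i-1}\le\ip{\tilde g_i}{x_i-\rho_i^2x_{i-1}-(1-\rho_i^2)p^+}.
\end{equation}
Let $\gamma_i:=\beta_i-s^2=(1-s^2-\rho_i^2)/2$. Then $\beta_i+\gamma_i=1-\rho_i^2$, and $\gamma_i=\rho_i\beta_{i-1}$ for $i\ge2$. The vectors $r_i:=v_i-\beta_ip^+$ and $r_i':=\rho_iv_{i-1}-\gamma_ip^+$ satisfy
\[
r_i'-r_i=\tilde g_i,\qquad r_i'+r_i=x_i-\rho_i^2x_{i-1}-(1-\rho_i^2)p^+ .
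\]
So the right-hand side of~\eqref{eq.combine} equals $\|r_i'\|^2-\|r_i\|^2$. Since $r_1'=-\gamma_1p^+$ and $r_i'=\rho_ir_{i-1}$ for $i\ge2$,
\[
D_1+\|r_1\|^2\le\gamma_1^2\|p^+\|^2,\qquad D_i+\|r_i\|^2\le\rho_i^2\left(D_{i-1}+\|r_{i-1}\|^2\right)\quad(i\ge2).
\]
The number $\beta_i^2-s^2=\gamma_i^2-s^2\rho_i^2$ equals $\gamma_1^2$ for $i=1$ and $\rho_i^2(\beta_{i-1}^2-s^2)$ for $i\ge2$. Hence
\[
\|r_j\|^2\le(\beta_j^2-s^2)\|p^+\|^2 .
\]
The same recursion shows that $\beta_i>s$, which is equivalent to $\rho_i<1-s$.

Let $\omega_0:=1$ and $\omega_i:=\sqrt{\beta_i^2-s^2}/(\beta_i+s)$. For $i\ge1$,
\[
\frac{\omega_i}{\omega_{i-1}}=\frac{\gamma_i+s\rho_i}{\beta_i+s}=\frac{1-(\rho_i-s)^2}{(1+s)^2-\rho_i^2}=\frac{1+\rho_i-s}{1+\rho_i+s}\le1-s,
\]
where the last step uses $\rho_i<1-s$. Since $\beta_j+s\le2\beta_j$, it follows that
\[
\|u-p^+\|=\frac{\|r_j\|}{\beta_j}\le2\omega_j\|p^+\|\le2(1-s)^j\|p^+\| .
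\]

(b) Here $-p\in\partial f(p)$. Let $r_i:=v_i-(i+1+\sqrt j)p$ for $i\ge0$. Then $r_{i-1}=(i+\sqrt j)(y_i-p)$ and $r_i=r_{i-1}-(g_i+p)$. Monotonicity of $\partial f$ gives $\ip{g_i+p}{r_{i-1}}\ge0$, so
\[
\|r_i\|^2\le\|r_{i-1}\|^2+\|g_i+p\|^2\le\|r_{i-1}\|^2+1+2\ip{g_i}{p}+\|p\|^2 .
\]
Put $J:=j+\sqrt j$, so that $(1+\sqrt j)^2+j=2J+1$. Summing over $i=1,\dots,j$ gives
\[
\|v_j-(J+1)p\|^2\le j-2\ip{v_j}{p}+(2J+1)\|p\|^2 .
\]
The left-hand side equals $\|v_j-Jp\|^2-2\ip{v_j}{p}+(2J+1)\|p\|^2$. Therefore $\|v_j-Jp\|\le\sqrt j$, and $\|u-p\|\le\sqrt j/J=1/(1+\sqrt j)$.
\qed

\section{Possible extensions}

This section records one further consequence of the construction and some questions that it leaves open.

\subsection{Composite objectives}

Let $f=\phi+\psi$, where $\phi$ is convex and smooth and $\psi$ is a known closed convex function. The conjugate bound extends to this setting, as conjectured in~\cite{Pena17} and proved in~\cite{GutmP19}. In contrast, no number of queries to $\phi$ that depends only on $\kappa$ can guarantee $f(\hat x)\le f(p)$.

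To see this, fix $k$ and let $\phi$ be the function from Lemma~\ref{lemma.lower} with the data~\eqref{eq.geometric}. Let $\psi$ be the indicator function of the ball of radius $\|w\|/(1+\mu)$ about $x_0=0$. This ball does not depend on the frame, so the proof of the lemma applies to methods that know $\psi$. The proximal point $p$ of $\phi$ lies on the boundary of the ball and is also the proximal point of $f$. If $f(\hat x)\le f(p)$, then $\phi(\hat x)\le\phi(p)$ and $\|\hat x\|\le\|p\|$, so $\hat x=p$ by uniqueness. But $p$ is not $N$-uninformed once $\tau<w_N/(1+\mu)$. It would be interesting to know which functions $\psi$ admit a finite bound.

\subsection{Sharper bounds}

Theorem~\ref{thm.Lip} is exact, whereas the coefficients of $\varepsilon_k$ in the two parts of Theorem~\ref{thm.smooth} differ by an absolute factor. This leaves the term of order $\sqrt\kappa$ in~\eqref{eq.count} undetermined. An exact version for all $k$ and $\mu$ would extend the exact complexity of smooth convex minimization~\cite{Dror17,KimF16}, which corresponds to the limit $\mu\to0$. Objectives with H\"older continuous gradients, which lie between the two classes treated here, are another natural case to consider.

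\begin{thebibliography}{99}

\bibitem{AliKT19}
A.~Ali, J.~Z. Kolter, and R.~J. Tibshirani.
A continuous-time view of early stopping for least squares regression.
In {\em Proceedings of AISTATS}, 2019.

\bibitem{BausC17}
H.~Bauschke and P.~Combettes.
{\em Convex Analysis and Monotone Operator Theory in Hilbert Spaces}.
Springer, second edition, 2017.

\bibitem{DaubFKL20}
A.~Dauber, M.~Feder, T.~Koren, and R.~Livni.
Can implicit bias explain generalization? Stochastic convex optimization as a case study.
In {\em Advances in Neural Information Processing Systems}, 2020.

\bibitem{DiakG20}
J.~Diakonikolas and C.~Guzm\'an.
Lower bounds for parallel and randomized convex optimization.
{\em Journal of Machine Learning Research}, 21, 2020.

\bibitem{Dror17}
Y.~Drori.
The exact information-based complexity of smooth convex minimization.
{\em Journal of Complexity}, 39, 2017.

\bibitem{DrorT22}
Y.~Drori and A.~Taylor.
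On the oracle complexity of smooth strongly convex minimization.
{\em Journal of Complexity}, 68, 2022.

\bibitem{DrorT16}
Y.~Drori and M.~Teboulle.
An optimal variant of Kelley's cutting-plane method.
{\em Mathematical Programming}, 160, 2016.

\bibitem{GrimW26}
B.~Grimmer and A.~L. Wang.
Implicit primal-dual guarantees in unconstrained first-order minimization.
arXiv:2607.20875, 2026.

\bibitem{GutmP19}
D.~Gutman and J.~Pe\~na.
Convergence rates of proximal gradient methods via the convex conjugate.
{\em SIAM Journal on Optimization}, 29, 2019.

\bibitem{GuzmN15}
C.~Guzm\'an and A.~Nemirovski.
On lower complexity bounds for large-scale smooth convex optimization.
{\em Journal of Complexity}, 31, 2015.

\bibitem{HodgL50}
J.~L. Hodges and E.~L. Lehmann.
Some problems in minimax point estimation.
{\em Annals of Mathematical Statistics}, 21, 1950.

\bibitem{KimF16}
D.~Kim and J.~Fessler.
Optimized first-order methods for smooth convex minimization.
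{\em Mathematical Programming}, 159, 2016.

\bibitem{NemiY83}
A.~Nemirovski and D.~Yudin.
{\em Problem Complexity and Method Efficiency in Optimization}.
Wiley, 1983.

\bibitem{Nest04}
Y.~Nesterov.
{\em Introductory Lectures on Convex Optimization: A Basic Course}.
Kluwer, 2004.

\bibitem{Pena17}
J.~Pe\~na.
Convergence of first-order methods via the convex conjugate.
{\em Operations Research Letters}, 45, 2017.

\bibitem{TaylD23}
A.~Taylor and Y.~Drori.
An optimal gradient method for smooth strongly convex minimization.
{\em Mathematical Programming}, 199, 2023.

\bibitem{WoodS17}
B.~Woodworth and N.~Srebro.
Lower bound for randomized first order convex optimization.
arXiv:1709.03594, 2017.

\end{thebibliography}

\end{document}
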